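\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}\newcommand{\y}{\bs{y}}\newcommand{\z}{\bs{z}}
\newcommand{\p}{\bs{p}}\newcommand{\q}{\bs{q}}\newcommand{\e}{\bs{e}}
\newcommand{\uu}{\bs{u}}\newcommand{\vv}{\bs{v}}\newcommand{\tht}{\bs{\theta}}
\newcommand{\B}{\mathcal{B}}\newcommand{\D}{\mathcal{D}}\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}\newcommand{\W}{\mathcal{W}}\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}\newcommand{\Y}{\mathcal{Y}}\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}\newcommand{\eps}{\varepsilon}
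\newcommand{\risk}{\mathfrak{R}}\newcommand{\wid}{\operatorname{wd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Zeroth-Order Convex Optimization in Intermittently
Connected Networks: Minimax Rates up to Logarithms in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N\ge2$ nodes that minimize the average of their bounded convex
cost functions over a convex body in $\mathbb{R}^M$. In each of $T$ time
slots, a node observes one noisy value of its own function. The noise is
bounded and independent, the dimension $M$ is fixed, and message size and
local computation are unrestricted. When the network is fully connected in
$R$ equally spaced slots and has no links otherwise, we determine the
minimax optimization error for all $N$, $T$ and $R$, up to a power of
$\log(NT)$. The error is $(NT)^{-\frac12(1-(M/(M+4))^R)}$ as long as
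$N\le(NT)^{(M/(M+4))^R}$. In this range, nonsmooth costs are no harder than
smooth and strongly convex ones, and adaptive queries between exchanges give
a better exponent than any batched method. For larger $N$, the rate follows
an explicit transition towards the batched rate. We also give upper and lower
bounds for arbitrary time-varying directed graphs. In particular, if the links
of any $\tau$ consecutive slots form a strongly connected graph, a horizon of
order $N\tau\log\log(NT)$ is sufficient, and in the worst case necessary, to
reach the centralized error $(NT)^{-1/2}$ up to logarithms.
\end{abstract}

\section{Introduction}

Many networked systems have to tune a common parameter using measurements
that are scattered over their nodes. Li and Assaad \cite{LA} studied this task
under three difficulties: 1) links appear and disappear, so that the network
may be disconnected most of the time; 2) the local costs are random; 3) a node
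sees a single value of its cost in each slot, and no gradient. This is the
distributed form of zeroth-order stochastic convex optimization (ZOSCO).
Combining consensus with a single point gradient estimator \cite{FKM}, they
obtained an error $O(T^{-1/2})$ for smooth and strongly convex costs and
$O(T^{-1/4})$ for Lipschitz convex costs.

If communication is frequent, the gap between these two rates is closed by a
standard reduction. All nodes query the same points, average their
observations, and run a centralized method \cite{AFHKR,LG,Car}. This says
nothing about the first difficulty. We ask instead what error is achievable
when the network is \textit{rarely} connected. The question is delicate
because an isolated node can still adapt its queries, but only to its own
function, whose minimizer may be far from that of the average.

We answer it in fixed dimension $M$, up to logarithmic factors, for bounded
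convex costs and bounded independent noise. Let
\begin{equation}
\omega_T(\eps)=\frac{\eps}{\sqrt{\max\{\eps,T^{-1/2}\}}},\qquad
\eps_0=1,\qquad
NT\eps_s^2=\left(\frac{\omega_T(\eps_{s-1})}{\omega_T(\eps_s)}\right)^{M}.
\label{eq:rate}
\end{equation}
This defines a decreasing sequence $\eps_s=\eps_s(N,T)$. With $R$ equally
spaced global exchanges, the minimax error is $\eps_R$ for every $N\ge2$
(Corollary~\ref{cor:exact}). For a single exchange, it equals
\[
\max\left\{(NT)^{-\frac{2}{M+4}},\ \left(NT^{1+M/4}\right)^{-\frac1{M+2}}\right\}.
\]
The formula has two regimes. While the error is above $T^{-1/2}$, the
precision that one node can reach alone, each exchange multiplies
$\log(\eps_s\sqrt{NT})$ by $M/(M+4)$. This speed is attained without any
smoothness, and smoothness and strong convexity do not improve it. Below
$T^{-1/2}$, the factor becomes $M/(M+2)$.

For a general graph sequence, our bounds are expressed through a
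combinatorial \textit{depth}. They give the exact exponent for a fixed number
of nodes and a fixed list of graphs, each held for an equal share of the time
(Corollary~\ref{cor:schedule}). Under the connectivity assumption of
\cite{LA}, they show that the worst-case horizon needed for the centralized
rate is of order $N\tau\log\log(NT)$ (Corollary~\ref{cor:tau}).

These are results on information. Messages and local computation are
unrestricted. The constants and the powers of the logarithm depend on $M$, and
we claim no improvement in the dependence on the dimension.

\textbf{Related work.} Centralized lower bounds of order $T^{-1/2}$ are given
in \cite{Sha}. Distributed methods that communicate in every slot are analyzed
in \cite{LA,APT} and, for bandit problems, in \cite{QZC}. The closest work is
that of Duchi, Ruan and Yun \cite{DRY} on \textit{batched} optimization, where
a single function is queried in $R$ nonadaptive batches. The exponents
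$\frac12(1-(M/(M+2))^R)$ and $\frac12(1-(M/(M+4))^R)$ appear there in lower
bounds for Lipschitz convex and for smooth strongly convex functions
respectively, as does the scale $M\log\log$ for the number of batches. Those
bounds do not apply to nodes that adapt between exchanges, and our algorithm
beats the first of them. Limited adaptivity is also studied in
\cite{PRCS,Log}, and limited communication in \cite{TZZ} for best arm
identification and in \cite{AS,WBSS} for gradient methods.

Our proofs borrow several ideas. A convex function is approximated within
$\eps$ by about $\eps^{-M/2}$ affine pieces \cite{Dud}, and adaptive sampling
exploits this in dimension one \cite{SJSG}. Our patches are a variant of
Macbeath regions \cite{AFM}. We sample them through Minty's parametrization
\cite{Min}, resolve their overlaps by local computation as in \cite{NO}, and
combine scales as in multilevel Monte Carlo \cite{Gil}. The main new
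ingredient is the resulting estimator of an entire convex function. It has a
small bias even when the node has too few queries to learn that function, so
it can be averaged over nodes with different costs. The lower bounds combine
nested instances in the spirit of \cite{DRY} with pointer chasing \cite{NW}.
The depth is a variant of the information level of \cite{VL}.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:algo}
describes the estimator and the algorithm, whose error is bounded in
Section~\ref{sec:upper}. Section~\ref{sec:lower} gives the lower bounds and
the minimax rates, and Section~\ref{sec:conclusion} concludes. The lemmas are
proved in the appendices.

\section{Problem setting and assumptions}\label{sec:setting}

Vectors are written in bold and sets in calligraphic letters. The Euclidean
norm is $\|\cdot\|$, its closed unit ball is $\B$, and $|\cdot|$ is the volume
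of a body or the size of a finite set. We put $n=NT$. Unless stated otherwise,
$c$ and $C$ are positive constants that depend only on $M$. We write
$A\lesssim A'$ for $A\le(C\log n)^CA'$. We often use John's theorem: every
convex body lies between $\z+\mathcal{J}$ and $\z+M\mathcal{J}$, for some
point $\z$ and some centered ellipsoid $\mathcal{J}$.

\subsection{Problem setting}

The nodes $\V=\{1,\dots,N\}$, $N\ge2$, are linked by directed graphs
$\mathcal{G}_t=(\V,\mathcal{E}_t)$, $t=1,\dots,T$, which are fixed in advance.
Their goal is
\[
\min_{\tht\in\K}f(\tht)=\frac1N\sum_{i=1}^Nf_i(\tht),\qquad
f_i(\tht)=\E\left[F_i(\tht;\bs{\xi}_{i,t})\right].
\]
We fix a minimizer $\tht^*$ and write $f^*=f(\tht^*)$. In slot $t$, node $i$
chooses a point $\tht\in\K$, observes $F_i(\tht;\bs{\xi}_{i,t})$, and then
sends any message to the nodes $j$ with $(i,j)\in\mathcal{E}_t$. After slot
$T$ it outputs $\widehat{\tht}_i\in\K$. Nodes know $N$, $T$ and their own
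index. The minimax error of the graph sequence is
\[
\risk=\inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \max_{i\in\V}\
\E\left[f(\widehat{\tht}_i)-f^*\right].
\]
In the lower bounds, nodes may also share randomness and know all the graphs.

A \textit{journey} is a sequence of nodes $v_1,\dots,v_{T+1}$ with
$v_{t+1}=v_t$ or $(v_t,v_{t+1})\in\mathcal{E}_t$ for each $t$. It
\textit{serves} a list of nodes $(i_1,\dots,i_R,o)$ with dwell time $m$ if
$v_{T+1}=o$ and there are disjoint intervals $I_1<\dots<I_R$ in
$\{1,\dots,T\}$, of $m$ slots each, with $v_t=i_s$ on $I_s$. The
\textit{depth} $D_m$ is the largest $R$ for which every such list is served.

\subsection{Assumptions}

All instances satisfy the following two assumptions.

\textbf{A1}: The set $\K\subset\mathbb{R}^M$ is known, compact and convex,
with nonempty interior. Each $f_i$ is convex and continuous on $\K$.

\textbf{A2}: $|F_i|\le1$. The variables $\bs{\xi}_{i,t}$ are mutually
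independent, and their law does not depend on $t$.

The next one is the connectivity condition of \cite{LA}. It is used only in
Corollary~\ref{cor:tau}.

\textbf{A3}: The union of any $\tau$ consecutive graphs is strongly connected.

We also record some properties of (\ref{eq:rate}). Put
$x_s=\log(\eps_s\sqrt n)$, so that $x_0=\frac12\log n$. Solving
(\ref{eq:rate}) for each position of $T^{-1/2}$ relative to $\eps_s$ and
$\eps_{s-1}$ gives
\begin{equation}
x_s=\min\left\{\frac{Mx_{s-1}}{M+2},\ \max\left\{\frac{Mx_{s-1}}{M+4},\
\frac{M(x_{s-1}+\frac12\log N)}{2(M+2)}\right\}\right\}.
\label{eq:explicit}
\end{equation}
Hence $\sqrt T\eps_R(N,T)$ is nondecreasing in $T$. By (\ref{eq:rate}),
$\eps_R(N,T)$ is nonincreasing in $N$. We have $\eps_R\ge T^{-1/2}$ exactly
when $N\le n^{(M/(M+4))^R}$, and in that case $\eps_R$ equals
\[
\bar\eps_R=n^{-\frac12\left(1-(M/(M+4))^R\right)}.
\]
Let $R_0$ be the least positive integer with $(M/(M+2))^{R_0}\log n\le1$. Then
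\begin{equation}
C^{R_0}\lesssim1,\qquad (Nm)^{-1/2}\le\eps_R(N,m)\le2(Nm)^{-1/2}
\quad\text{for }R\ge R_0,\ m\le T.
\label{eq:R0}
\end{equation}

\section{Distributed zeroth-order stochastic optimization algorithm}
\label{sec:algo}

We begin with the estimator that a node computes alone, and then explain how
the network uses it.

A node evaluates its cost to accuracy $u$ by averaging
$\lceil Cu^{-2}\log n\rceil$ observations. By Hoeffding's inequality, all such
evaluations in the network are accurate with probability at least $1-n^{-4}$.
In Section~\ref{sec:estimator} we analyze the \textit{ideal execution}, in
which each such average is projected onto the interval of radius $u$ around
the true value. It agrees with the real execution outside that small event.

\subsection{A single point estimator of a whole convex function}
\label{sec:estimator}

Let $\D$ be a convex body with $\B\subseteq\D\subseteq\Gamma\B$. Let $g$ be
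convex and continuous on $\D$, with $|g|\le V$, and put $g=+\infty$ outside
$\D$. Here $\Gamma\lesssim1$ and $2\le V\lesssim1$. A query returns the value
of $g$ plus a centered noise bounded by $2$. The parameters $\eta,r,\rho$
satisfy
\[
\eta\le\tfrac18,\qquad \eta r\le\rho\le r\le2,\qquad \eta,\rho\ge\tfrac1{16n}.
\]
We estimate $g(\y)$ for all $\y\in(1-2\eta)\D$. The variance and the bias will
be governed by
\[
Q=\eta^{-M}(\rho/r)^{M/2}\ \ge\ \eta^{-M/2},\qquad
\sigma(\y)=\frac1\eta\max_{\|\vv\|\le\eta}\left(g(\y+\vv)-g(\y)\right).
\]

Let $g^*$ be the convex conjugate of $g$. Define
\[
\gamma(\x,\p)=g(\x)+g^*(\p)-\ip{\p}{\x}\ge0,\qquad
\partial_u(\x)=\{\p:\gamma(\x,\p)\le u\}.
\]
Thus $\p\in\partial_u(\x)$ means that $g(\x+\vv)\ge g(\x)+\ip{\p}{\vv}-u$ for
all $\vv$. In particular,
\begin{equation}
\partial_u(\y)\subseteq(\sigma(\y)+u/\eta)\B. \label{eq:slopes}
\end{equation}
The width of a set along $\vv$ is
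$\wid(\F,\vv)=\max_{\p,\p'\in\F}\ip{\p-\p'}{\vv}$. For $\x$ in the interior of
$\D$ and $u>0$, the formula $\|\vv\|_{\x,u}=\wid(\partial_u(\x),\vv)/u$
defines a norm, whose unit ball we call $\cS(\x,u)$. We fix a subgradient
$\p_{\x}\in\partial_0(\x)$.

\begin{lem}\label{lem:geometry}
Let $\x$ be in the interior of $\D$, and let $u>0$.

(i) For all $\p$ and $\vv$,
$|\ip{\p-\p_{\x}}{\vv}|\le\|\vv\|_{\x,u}\max\{u,\gamma(\x,\p)\}$. For
$\lambda\ge1$,
$\lambda^{-1}\|\cdot\|_{\x,u}\le\|\cdot\|_{\x,\lambda u}\le\|\cdot\|_{\x,u}$.

(ii) If $\|\vv\|_{\x,u}\le1$, then $\x+\vv\in\D$ and
$0\le g(\x+\vv)-g(\x)-\ip{\p_{\x}}{\vv}\le u\|\vv\|_{\x,u}$.

(iii) If $\|\y-\x\|_{\x,u}\le\frac12$, then
$\partial_{u'}(\x)\subseteq\partial_{2u'}(\y)$ and
$\partial_{u'}(\y)\subseteq\partial_{2u'}(\x)$ for all $u'\ge u$. The norms
$\|\cdot\|_{\x,u}$ and $\|\cdot\|_{\y,u}$ differ by a factor of at most $2$.

(iv) Let $\y\in(1-2\eta)\D$, and let $P>0$ satisfy
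$2\sigma(\y)\le P\le u/\eta$. If
$\wid(\partial_u(\y)\cap P\B,\vv)\le\eta P/4$, then
$g(\y+\vv)\le g(\y)+\ip{\p_{\y}}{\vv}+\eta P$.
\end{lem}

So $g$ is affine up to an error $u$ on $\x+\cS(\x,u)$, and the shape of this
set varies slowly. The node can approximate it. Let
$\cP=\{r,2r,4r,\dots,P_{\max}\}$, where $P_{\max}$ is the first term that is at
least $72V/\eta$.

\begin{lem}\label{lem:tools}
Let $u\in[\rho,2V]$ and $P\in\cP$. Each of the following takes
$\lesssim u^{-2}$ queries.

(i) Given $\z\in2\Gamma\B$, minimize $g+\frac P2\|\cdot-\z\|^2$ over $\D$ to
within $u$.

(ii) Given $\x\in(1-\eta/2)\D$, run a test that succeeds if
$\partial_{2u}(\x)$ meets $\frac P2\B$, and only if $\partial_{3u}(\x)$ meets
$\frac P2\B$. On success it returns a polytope
$\F_P\subseteq\partial_{6u}(\x)\cap P\B$ with nonempty interior such that
\[
\wid(\partial_{4u}(\x)\cap P\B,\vv)\le7^M\wid(\F_P,\vv)\quad\text{for all }\vv.
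\]
\end{lem}

We put $\F_P=\emptyset$ on failure. For $\x\in(1-\eta/2)\D$ we have
$\x+\frac\eta2\B\subseteq\D$, so $\partial_{6u}(\x)\subseteq(28V/\eta)\B$ and
the test with $P_{\max}$ succeeds. By Lemma~\ref{lem:geometry}(i), the set
$\U=\{\vv:\wid(\F_{P_{\max}},\vv)\le7^{-M}u/8\}$ satisfies
\begin{equation}
c_1\cS(\x,u)\subseteq\U\subseteq\tfrac18\cS(\x,u),\qquad c_1=7^{-M}/48.
\label{eq:U}
\end{equation}

Fix a sequence $\x_1,\x_2,\dots$ in $\Gamma\B$ such that, for all $k$ and all
convex bodies $\cC\subseteq\Gamma\B$,
\begin{equation}
ck\frac{|\cC|}{|\Gamma\B|}-C\log(2k)\le|\{l\le k:\x_l\in\cC\}|\le
Ck\frac{|\cC|}{|\Gamma\B|}+C\log(2k). \label{eq:net}
\end{equation}
Its existence is shown in Appendix~\ref{app:estimator}. The accuracy levels
are $\rho_j=2^{J-j}\rho$, $j=0,\dots,J$, where $V\le\rho_0<2V$. The estimator
is built in four steps.

\textit{Patches.} For each level $j$ and each $k$ with $\x_k\in(1-\eta)\D$, the
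\textit{record} of $(j,k)$ consists of the outcomes of the tests at $\x_k$,
with $u=\rho_j$ and all $P\in\cP$, and of an estimate $\tilde g$ of $g(\x_k)$ to
accuracy $\rho_j$. A record is computed when it is first needed, and is then
stored. It defines a \textit{patch} $\x_k+\U$ and an affine function
$a(\x)=\tilde g+\ip{\p}{\x-\x_k}+24\rho_j$, where $\p$ is a fixed vertex of
$\F_{P_{\max}}$. Lemma~\ref{lem:geometry}(i) and (ii) give
\begin{equation}
16\rho_j\le a-g\le32\rho_j\quad\text{on }\x_k+2\U\subseteq\D. \label{eq:affine}
\end{equation}
The patch is \textit{active} if $k|\U|\le C_1|\Gamma\B|\log n$, where $C_1$ is a
large constant.

\textit{Approximations.} The patch of $\y$ at level $j$ is the active patch of
least index that contains $\y$. We will see that there is one. Let $a_j(\y)$
be the value of its affine function at $\y$, and put $a_{-1}=33\rho_0$. For the
patch of $\y$ at level $J$, let $P_0$ be the least $P$ whose test succeeds, and
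set
\[
\W=\U\cap\{\vv:\wid(\F_{P_0},\vv)\le c_2\eta P_0\},\qquad c_2=7^{-M}c_1/27.
\]
Let $a_{J+1}(\y)$ be the mean of $g$ over $\y+\W$. By (\ref{eq:affine}) and the
symmetry of $\W$,
\begin{equation}
a_{-1}\ge a_0(\y)\ge\dots\ge a_J(\y)\ge a_{J+1}(\y)\ge g(\y).
\label{eq:monotone}
\end{equation}

\textit{Draws.} In a draw at level $j$, the node picks $P\in\cP$ and
$\z\in2\Gamma\B$ uniformly. It computes a point $\widehat\x$ by
Lemma~\ref{lem:tools}(i) with $u=\rho_j$, picks $\x'$ uniformly in
$\widehat\x+6\sqrt{\rho_j/P}\,\B$, and sets $\p'=P(\z-\x')$. An active patch of
level $j$ is \textit{selected} if it contains $\x'$ and its polytope $\F_P$
contains $\p'$. The key fact is that, despite the noise, this has a
probability that the node can read exactly from the record:
\begin{equation}
\pi=\frac{|\U|}{|\cP|\,|2\Gamma\B|\,|6\B|}\sum_{P\in\cP}
\frac{|\F_P|}{(P\rho_j)^{M/2}}. \label{eq:pi}
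\end{equation}

\textit{Output.} Fix a sufficiently large $\Lambda_0\lesssim1$. For $j\le J$,
increment $j$ is \textit{kept} at $\y$ if the patch of $\y$ at level $j$ has
$\pi\ge1/(\Lambda_0Q)$. If it is kept and a draw selects this patch, the draw
returns $Z_j(\y)=(a_j(\y)-a_{j-1}(\y))/\pi$.

Increment $J+1$ is kept at $\y$ if the patch of $\y$ at level $J$ has
$\pi|\W|/|\U|\ge1/(\Lambda_0Q)$. It uses separate draws at level $J$. For each
selected patch, the node takes single observations $Y_1,\dots,Y_b$, with
$b=\lceil\rho^{-2}\rceil$, at independent uniform points $\bs{X}_l$ of
$\x_k+2\U$. If this is the patch of $\y$ and the increment is kept, the draw
returns
\[
Z_{J+1}(\y)=\frac1\pi\cdot\frac{|2\U|}{b|\W|}\sum_{l=1}^b
\mathbf{1}\{\bs{X}_l\in\y+\W\}\left(Y_l-a(\bs{X}_l)\right).
\]
In all other cases $Z_j(\y)=0$. The node splits its budget equally among the
$J+2$ increments and makes as many draws as their worst-case cost allows. The
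estimate $\widehat g(\y)$ is $a_{-1}$ plus the sum over $j$ of the empirical
means of $Z_j(\y)$.

\begin{lem}\label{lem:estimator}
There is $\Lambda_1\lesssim1$ with the following property. If
$m'\rho^2\ge\Lambda_1$, the node can compute $\widehat g$ with $m'$ queries.
Conditionally on all the records, every $\y\in(1-2\eta)\D$ satisfies
\[
g(\y)\le\E[\widehat g(\y)]\le g(\y)+256\eta(r+\sigma(\y)),\qquad
\operatorname{Var}[\widehat g(\y)]\lesssim Q/m'.
\]
\end{lem}

Sampling a fixed grid of mesh $\eta$ gives a variance of order
$\eta^{-M}/m'$. With $\rho$ of order $\eta r$, Lemma~\ref{lem:estimator}
replaces $\eta^{-M}$ by $\eta^{-M/2}$. The node only needs enough queries to
examine a few patches.

\subsection{Distributed algorithm}

We call affine coordinates \textit{$(r,\Gamma)$-centered} if
\[
[-1,1]^M\subseteq\K,\qquad f\le f^*+r\ \text{ on }[-1,1]^M,\qquad
\|\tht^*\|\le\Gamma.
\]
John's theorem provides $(2,M^{3/2})$-centered coordinates to start with. The
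algorithm improves them in phases of $m$ queries per node. A node starts a
phase as soon as it holds the $N$ reports of the previous one, so all nodes use
the same coordinates. After the last phase, it outputs the origin.

\begin{algorithm}[h]
\caption{\label{alg:phase}One phase at node $i$, given $(r,\Gamma)$-centered
coordinates and a target $\eps\le r$}
\begin{enumerate}
\item Set $\D=\K\cap\Gamma\B$, $\eta=\eps/(8r)$ and
$\rho=\max\{\eps,\sqrt{\Lambda_2/m}\}$. Let
$\Y=\frac{\eta}{2\sqrt M}\mathbb{Z}^M\cap(1-2\eta)\D$.
\item If $\rho>r$, query $m$ independent uniform points of $\Y$. Let
$\widehat f_i(\y)$ be $|\Y|/m$ times the sum of the observations made at $\y$.
\item If $\rho\le r$, evaluate $f_i$ to accuracy $r$ at the points $\pm\e_k$,
where $\e_1,\dots,\e_M$ is the standard basis. Let $\widehat\q_i$ be the
resulting estimate of $(\frac12(f_i(\e_k)-f_i(-\e_k)))_{k\le M}$. Make
$K=\lceil C\log n\rceil$ independent runs of the estimator on
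$g=f_i-\ip{\widehat\q_i}{\cdot}$, each with $m'=\lfloor m/(2K)\rfloor$. Each
run gives $\widehat f_i=\widehat g+\ip{\widehat\q_i}{\cdot}$ on $\Y$.
\item Release the estimates as a report after exactly $m$ slots. Forward all
known reports in every slot.
\item Once all reports are known, let $\widehat f=\frac1N\sum_j\widehat f_j$.
If there are $K$ runs, take the pointwise median of the $K$ averages. Let
$\mathcal{H}$ be the convex hull of
$\{\y\in\Y:\widehat f(\y)\le\min\widehat f+(C_2+1)\eps\}$.
\item Change coordinates, by a fixed rule, so that the inner John ellipsoid of
$\mathcal{H}$ becomes $\sqrt M\B$.
\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg:phase}, $\Lambda_2\lesssim1$ and the constant $C_2$ are
sufficiently large. If a step is undefined or exceeds its budget, which can
only happen on a failure event, the node uses a default value.

\begin{lem}\label{lem:phase}
Assume A1 and A2. There are a constant $C_0\ge2$ and a number
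$1\le\Lambda\lesssim1$ such that the following holds. Let the coordinates be
$(r,\Gamma)$-centered, with $\sqrt M\le\Gamma\le(9M^{3/2})^{R_0+1}$. Let
$\eps\le r\le2$, $m\le T$ and
\begin{equation}
Nm\eps^2\ge\Lambda\left(\omega_m(r)/\omega_m(\eps)\right)^M. \label{eq:budget}
\end{equation}
Then Algorithm~\ref{alg:phase} returns
$(C_0\eps,9M^{3/2}\Gamma)$-centered coordinates with probability at least
$1-n^{-2}$.
\end{lem}

\section{Convergence rate for general convex functions}\label{sec:upper}

\subsection{Main result}

\begin{thm}\label{thm:upper}
Assume A1 and A2. For any $m\le T$ and $R\ge1$, there is an algorithm such
that, on every graph sequence with $D_m\ge R$ and at every node $i$,
\[
\E\left[f(\widehat{\tht}_i)-f^*\right]\lesssim\eps_R(N,m).
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:upper}}

By (\ref{eq:R0}) we may assume $R\le R_0$. We run $R$ phases.

We first check that every node $o$ finishes in time. Let $i_R$ be the node
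whose report of phase $R$ reaches $o$ last, counting a report that never
arrives as last. Let $i_{R-1}$ be the node whose report of phase $R-1$ reaches
$i_R$ last, and so on. Take a journey that serves $(i_1,\dots,i_R,o)$, with
intervals $I_1,\dots,I_R$. We claim that $i_s$ starts phase $s$ no later than
the first slot of $I_s$. This is clear for $s=1$. If it holds for $s$, the
report of $i_s$ is ready by the end of $I_s$ and travels along the journey. It
reaches $i_{s+1}$ by the start of $I_{s+1}$, and it is the last report that
$i_{s+1}$ needs. The same argument shows that $o$ holds all the final reports
after slot $T$.

Now write $\eps_s=\eps_s(N,m)$ and $\Theta=C_0^{1+M/2}\sqrt\Lambda\ge2$. In
phase $s$, take $r=\min\{2,\Theta\eps_{s-1}\}$ and $\eps=\Theta\eps_s/C_0$. If
$\eps>r$, then $\Theta\eps_s>2$ and we keep the current coordinates. Otherwise,
since $\log\omega_m(\eps)$ is a concave function of $\log\eps$ with slope in
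$[\frac12,1]$,
\[
\frac{\omega_m(r)}{\omega_m(\eps)}\le
C_0\frac{\omega_m(\Theta\eps_{s-1})}{\omega_m(\Theta\eps_s)}\le
C_0\frac{\omega_m(\eps_{s-1})}{\omega_m(\eps_s)}=C_0(Nm\eps_s^2)^{1/M}.
\]
So (\ref{eq:budget}) holds. By Lemma~\ref{lem:phase} and induction, the
coordinates after phase $s$ are $(\Theta\eps_s,(9M^{3/2})^{s+1})$-centered with
probability at least $1-sn^{-2}$. The expected error is at most
$\Theta\eps_R+2R_0n^{-2}\lesssim\eps_R$. \hfill$\square$

\subsection{Discussion}

The algorithm needs no weights on the links, no Lipschitz constant and no
similarity between the costs. The minimizer may lie on the boundary of $\K$,
and all queries are feasible. A node never learns during a phase where the
minimizer is. It prepares for every possible location, by placing its queries
where its own function bends. It can locate these bends only at an accuracy of
about $m^{-1/2}$, which explains the two regimes in (\ref{eq:rate}).

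\section{Lower bounds and minimax rates}\label{sec:lower}

\subsection{Main result}

\begin{thm}\label{thm:lower}
Under A1 and A2, the following bounds hold.

(i) If at most $R$ of the graphs have a link, then
$\risk\gtrsim\eps_R(N,T)$.

(ii) For every graph sequence, $\risk\ge c^{D_1+1}\bar\eps_{D_1}$, where $c>0$
depends only on $M$ and $N$.
\end{thm}

\begin{cor}\label{cor:exact}
Assume A1 and A2, and let $R$ divide $T$. Suppose that $\mathcal{G}_t$ is
complete when $t$ is a multiple of $T/R$ and has no link otherwise. Then
\[
\eps_R(N,T)\lesssim\risk\lesssim\eps_R(N,T).
\]
\end{cor}

\begin{cor}\label{cor:tau}
Assume A1 and A2, and let $n\ge16$. If $T\ge CN\tau\log\log n$, then
$\risk\lesssim n^{-1/2}$ for every graph sequence satisfying A3. If
$T\le cN\tau\log\log n$, then
$\risk\gtrsim n^{-1/2}\exp(\frac12\sqrt{\log n})$ for some sequence of
undirected graphs satisfying A3.
\end{cor}

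\begin{cor}\label{cor:schedule}
Assume A1 and A2. Fix $N$ and graphs $\mathcal{G}^1,\dots,\mathcal{G}^S$, none
of them strongly connected, and use each in turn for $T/S$ slots. Let $R$ be
the largest integer such that every list of $R+1$ nodes can be visited in order
by a walk that uses links of $\mathcal{G}^1$, then links of $\mathcal{G}^2$,
and so on. Then $R$ is finite, and
$\risk=T^{-\frac12(1-(M/(M+4))^R)+o(1)}$ as $T\to\infty$.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:lower} and of the corollaries}

The problem is affine invariant, so we assume $\B\subseteq\K\subseteq M\B$.
Our hard instances have $|f_i|\le\frac12$ and observations in $\{-1,1\}$. For
two such observations with means $a$ and $a'$, the Kullback--Leibler divergence
is at most their $\chi^2$ divergence, so
\begin{equation}
\mathrm{KL}\le\frac{(a-a')^2}{1-a'^2}\le\tfrac43(a-a')^2. \label{eq:kl}
\end{equation}
The first lemma hides the minimizer behind a chain of pointers held by
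different nodes.

\begin{lem}\label{lem:pointers}
Let $\V_1,\dots,\V_{R+1}$ be sets of at least $\beta N$ nodes, and let
$o\in\V$. Suppose that no journey visits $\V_1,\dots,\V_{R+1}$ in slots
$t_1<\dots<t_{R+1}\le T$ and ends at $o$. Then $\risk\ge c^{R+1}\bar\eps_R$,
where $c$ depends only on $M$ and $\beta$. This remains true for instances with
an interior minimizer and
$\frac\alpha2\mathbf{I}\preceq\nabla^2f_i\preceq\frac{3\alpha}2\mathbf{I}$,
where $\alpha>0$ depends only on $M$.
\end{lem}

The second adds a nonsmooth term that is too faint for one node to detect.

\begin{lem}\label{lem:cones}
Let $N\ge3$ and $\eps_R<T^{-1/2}$. If at most $R$ of the graphs have a link,
then $\risk\ge c^{R+1}\eps_R/\sqrt{\log n}$.
\end{lem}

\textit{Proof of Theorem~\ref{thm:lower}.} For (ii), take a list
$(i_1,\dots,i_{D_1+1},o)$ that is not served with dwell time $1$, and apply
Lemma~\ref{lem:pointers} with $\V_s=\{i_s\}$.

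For (i), first give every node the function $\pm\theta_1/(4M\sqrt n)$, with a
common unknown sign. By (\ref{eq:kl}), the divergence between the two
executions is at most $\frac13$. The errors of any point under the two signs
add up to at least $1/(2M\sqrt n)$. Pinsker's inequality gives
$\risk\ge cn^{-1/2}$, which settles the case $\eps_R\le2n^{-1/2}$.

Otherwise $R<R_0$, so $c^{R+1}\gtrsim1$. If $\eps_R\ge T^{-1/2}$, then
$\eps_R=\bar\eps_R$. Let the sets $\V_s$ alternate between two nearly equal
halves of $\V$, and take $o\notin\V_{R+1}$. A journey as in
Lemma~\ref{lem:pointers} would use $R+1$ links, so that lemma applies. If
$\eps_R<T^{-1/2}$, then $N>4$ and Lemma~\ref{lem:cones} applies.
\hfill$\square$

\textit{Proof of Corollary~\ref{cor:exact}.} Let $R'=\min\{R,R_0\}$ and
$m=\lfloor R/R'\rfloor T/R\ge T/(2R_0)$. Then $D_m\ge R'$. By
(\ref{eq:explicit}) and (\ref{eq:R0}),
$\eps_{R'}(N,m)\le\sqrt{T/m}\,\eps_{R'}(N,T)\lesssim\eps_R(N,T)$. Now apply
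Theorems~\ref{thm:upper} and~\ref{thm:lower}(i). \hfill$\square$

\textit{Proof of Corollary~\ref{cor:tau}.} Under A3, the set of nodes reachable
from a given node grows in every $\tau$ slots until it is $\V$. So
$D_m\ge\lfloor T/(m+N\tau)\rfloor$. If $T\ge2R_0N\tau$, apply
Theorem~\ref{thm:upper} with $R=R_0$ and $m=\lfloor T/(2R_0)\rfloor$.

For the converse, let $\mathcal{G}_t$ be a fixed undirected path when $\tau$
divides $t$, with no link otherwise. A journey uses at most $T/\tau$ links. The
first and the last $\lceil N/4\rceil$ nodes of the path are at distance at least
$N/4$. Let $\V_s$ alternate between these two sets, and take $o$ in the one
that differs from $\V_{R+1}$. Lemma~\ref{lem:pointers} applies with
$R=\lfloor4T/(N\tau)\rfloor$. For small $c$ we have
$(M/(M+4))^R\ge(\log n)^{-1/2}$, which gives the claim. \hfill$\square$

\textit{Proof of Corollary~\ref{cor:schedule}.} Choose nodes $j_s,j'_s$ with no
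path from $j_s$ to $j'_s$ in $\mathcal{G}^s$. No walk of the stated form visits
$j_1,j'_1,\dots,j_S,j'_S$ in order, so $R$ is finite. Clearly $D_1\le R$, and
Theorem~\ref{thm:lower}(ii) gives the lower bound. The upper bound is trivial
for $R=0$. For $R\ge1$ the walks can be chosen of length independent of $T$, so
$D_m\ge R$ for $m=\lfloor T/(2SR)\rfloor$ and large $T$. We conclude by
Theorem~\ref{thm:upper}, since
$\eps_R(N,m)\le\eps_R(1,m)=m^{-\frac12(1-(M/(M+4))^R)}$. \hfill$\square$

\subsection{Discussion}

Consider the networks of Corollary~\ref{cor:exact} with
$N\le n^{(M/(M+4))^R}$. The upper bound covers all bounded convex costs, while
the lower bound uses smooth costs of condition number at most $3$. So the two
function classes of \cite{LA} have the same minimax exponent there.

Local adaptation is essential for this. If the queries between two exchanges
are fixed at the start of that interval, the exponent is at most
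$\frac12(1-(M/(M+2))^R)$, by \cite{DRY} or by the remark that ends
Appendix~\ref{app:cones}. Corollary~\ref{cor:exact} with $T=R$ shows that this
batched exponent is attained in every dimension. Equation (\ref{eq:explicit})
describes all the cases in between.

\section{Conclusion}\label{sec:conclusion}

We have determined, in fixed dimension and up to logarithms, the minimax error
of distributed ZOSCO with bounded convex costs, for any number of nodes and of
equally spaced global exchanges. We have also found the order of the horizon
at which a worst-case time-varying network matches a centralized learner.
Several questions remain open. Our bounds for a general graph sequence need not
match when $N$ grows, or when $D_m$ depends strongly on $m$. We have not
addressed limits on message size, or a dimension that grows with $T$.

\appendices

\section{Proof of Lemma~\ref{lem:geometry}}

(i) The function $\gamma(\x,\cdot)$ is convex and vanishes at $\p_{\x}$. So
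$\p_{\x}+(\p-\p_{\x})u/\max\{u,\gamma(\x,\p)\}$ belongs to $\partial_u(\x)$,
which gives the first claim. It also gives
$\partial_u(\x)\subseteq\partial_{\lambda u}(\x)\subseteq
\p_{\x}+\lambda(\partial_u(\x)-\p_{\x})$, and hence the second.

(ii) Since $g=g^{**}$ on $\mathbb{R}^M$, part (i) yields
\[
g(\x+\vv)-g(\x)-\ip{\p_{\x}}{\vv}
=\sup_{\p}\left(\ip{\p-\p_{\x}}{\vv}-\gamma(\x,\p)\right)\le u\|\vv\|_{\x,u}.
\]
In particular $g(\x+\vv)$ is finite. The left side is nonnegative by convexity.

(iii) By (ii), $\y$ is in the interior of $\D$. With $\vv=\y-\x$,
\[
\gamma(\y,\p)-\gamma(\x,\p)
=\left(g(\y)-g(\x)-\ip{\p_{\x}}{\vv}\right)-\ip{\p-\p_{\x}}{\vv}.
\]
The first term lies in $[0,u/2]$. The second has absolute value at most
$\frac12\max\{u,\gamma(\x,\p)\}$. So $\gamma(\x,\p)\le u'$ implies
$\gamma(\y,\p)\le2u'$, and $\gamma(\x,\p)>2u'$ implies $\gamma(\y,\p)>u'$. The
comparison of the norms follows from these inclusions and (i).

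(iv) By (\ref{eq:slopes}), $\|\p_{\y}\|\le P/2$. The argument of (i), applied
inside $P\B$, shows that for $\|\p\|\le P$,
\[
\ip{\p-\p_{\y}}{2\vv}\le\tfrac{\eta P}2\max\{1,\gamma(\y,\p)/u\}
\le\tfrac{\eta P}2+\gamma(\y,\p).
\]
By the minimax theorem,
\[
\min_{\x\in\D}\left(g(\x)+P\|\y+2\vv-\x\|\right)
=\max_{\|\p\|\le P}\left(\ip{\p}{\y+2\vv}-g^*(\p)\right)
\le g(\y)+\ip{\p_{\y}}{2\vv}+\tfrac{\eta P}2.
\]
Let $\x$ attain the minimum and put $\e=\y+2\vv-\x$. Since
$g(\x)\ge g(\y)+\ip{\p_{\y}}{2\vv-\e}$, we get $\|\e\|\le\eta$, and so
$g(\y+\e)\le g(\y)+\eta P/2$. The point $\y+\vv$ is the midpoint of $\x$ and
$\y+\e$. Convexity completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:tools}}

\textit{Minimization from inexact values.} Let $\phi$ be convex, with
oscillation at most $W$, on a compact convex set of fixed dimension. Let
$0<\nu\le W$ and $L=\log(4W/\nu)$. We claim that $\phi$ can be minimized to
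within $\nu$ from $(CL)^C$ evaluations of accuracy $\nu/(CL)^C$.

In dimension one, rescale the domain to $[0,1]$ and restrict it to $[a,1-a]$,
with $a=\nu/(8W)$. This raises the infimum by at most $\nu/4$, and $\phi$ is
$(W/a)$-Lipschitz there. Evaluate $\phi$ to accuracy $\nu'$ at the two points
that trisect the current interval, and discard the outer third next to the
larger estimate. By convexity, this raises the infimum by at most $2\nu'$. After
$CL$ steps the oscillation is at most $\nu/4$, so $\nu'=\nu/(4CL)$ suffices. In
higher dimension, apply this to the infimum of $\phi$ over all coordinates but
the first. That function is convex, and it is evaluated recursively.

This proves (i). It also lets us evaluate $g^*$, and hence $\gamma$, and then
minimize convex functions built from $\gamma$ to accuracy $u/4$. All
oscillations involved are at most $n^C$, so each task takes $\lesssim u^{-2}$
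queries.

\textit{The test.} Minimize $\gamma(\x,\cdot)$ over $\frac P2\B$ to within
$u/4$, obtaining $\p^\circ$. Estimate $\gamma(\x,\p^\circ)$ to accuracy $u/4$,
and declare success if the estimate is at most $5u/2$. Both conditions on
success hold, and on success $\gamma(\x,\p^\circ)\le3u$.

Let $\cC=\partial_{4u}(\x)\cap P\B$ and $\cC'=\partial_{6u}(\x)\cap P\B$. By
convexity, $\cC'\subseteq\p^\circ+3(\cC-\p^\circ)$. Since $\gamma(\x,\cdot)$ is
$2\Gamma$-Lipschitz, $\cC$ contains a ball of radius
$r_1=\min\{P/2,u/(2\Gamma)\}$.

Given a unit vector $\e$, try each power of two $w\in[r_1,2P]$. Minimize
$\max\{\gamma(\x,\p),\gamma(\x,\p')\}$ over $\p,\p'\in P\B$ with
$\ip{\e}{\p-\p'}\ge w$, and keep the largest $w$ whose estimated value is at
most $5u$. This gives $\p,\p'\in\cC'$ with
\[
\ip{\e}{\p-\p'}\ge\tfrac12\wid(\cC,\e)\ge\tfrac16\wid(\cC',\e).
\]
Following \cite{BH}, do this $M$ times, choosing each direction $\e^{(k)}$
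orthogonal to the previous chords $\bs{d}_l=\p_l-\p'_l$, $l<k$. Let $\F_P$ be
the convex hull of the $2M$ endpoints. The chords form a basis. Write any
$\bs{d}\in\cC'-\cC'$ as $\sum_k\lambda_k\bs{d}_k$. Its inner product with
$\e^{(k)}$ gives $|\lambda_k|\le6(1+\sum_{l>k}|\lambda_l|)$, so
$\sum_k|\lambda_k|\le7^M$. Hence $\wid(\cC',\vv)\le7^M\wid(\F_P,\vv)$ for all
$\vv$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:estimator}}\label{app:estimator}

Each record is computed from its own fresh observations. We may therefore
imagine that all records are generated in advance, and condition on them. The
draws are then independent.

\textit{The sequence (\ref{eq:net}).} Let $\mu$ be the uniform law on
$\Gamma\B$, and let $\mu_k$ be the empirical law of the first $k$ terms of an
i.i.d. sample. Ellipsoids form a class of finite VC dimension. The relative
Vapnik--Chervonenkis inequalities \cite[Sec.~5.1]{BBL} give, with probability
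at least $1-1/(4k^2)$ and simultaneously for all ellipsoids,
\[
\mu\le2\mu_k+C\log(2k)/k,\qquad \mu_k\le2\mu+C\log(2k)/k.
\]
With positive probability this holds for all $k$. John's theorem then gives
(\ref{eq:net}).

\textit{Every point has a patch.} Let $\y\in(1-2\eta)\D$ and
$\cS=\cS(\y,\rho_j)$. By Lemma~\ref{lem:geometry}(ii),
$\y+\frac12\cS\subseteq\frac12\y+\frac12\D\subseteq(1-\eta)\D$. Also
$|\cS|\ge n^{-C}$, because $\partial_{\rho_j}(\y)\subseteq(28V/\eta)\B$. By
(\ref{eq:net}), $\y+\frac{c_1}2\cS$ contains a point $\x_k$ with
$k|\cS|\le C|\Gamma\B|\log n$. By Lemma~\ref{lem:geometry}(iii) and
(\ref{eq:U}), its patch contains $\y$ and has $|\U|\le|\cS|$. It is active if
$C_1$ is large enough.

\textit{Cost of a draw.} All patches lie in $(1-\eta/2)\D$, so nothing is
selected if $\x'$ is outside this set. Otherwise the node computes a set $\U'$
satisfying (\ref{eq:U}) at $\x'$, with $u=\rho_j$. Consider a patch of level
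$j$ that contains $\x'$, a point $\y$ of this patch, and an active patch of
level $j$ or $j-1$, with index $l$, that contains $\y$. By
Lemma~\ref{lem:geometry}(i) and (iii), the norms at $\x'$, at $\y$ and at the
two centers are equivalent up to constants. Hence
\[
\x_l\in\x'+C\U',\qquad l\le C|\Gamma\B|\log n/|\U'|.
\]
By (\ref{eq:net}), at most $C\log n$ indices satisfy these two conditions. The
node computes their records at both levels. It then knows the selected patches,
the points $\y$ assigned to them, and the values $a_j(\y)$ and $a_{j-1}(\y)$. So
a draw at level $j$ costs $\lesssim\rho_j^{-2}$ queries, including the extra
observations for increment $J+1$. For large enough $\Lambda_1$, the budget allows
at least one draw, and $\gtrsim m'\rho_j^2$ draws, for each increment. Here and
below, $\rho_{J+1}=\rho$.

\textit{Proof of (\ref{eq:pi}).} Fix $P$. Let $\x$ belong to a patch of level
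$j$, and let $\p\in\F_P$. By Lemma~\ref{lem:geometry}(iii),
$\gamma(\x,\p)\le12\rho_j$. The point $\z=\x+\p/P$ lies in $2\Gamma\B$, and
$\phi=g+\frac P2\|\cdot-\z\|^2$ satisfies
\[
\phi(\widehat\x)-\phi(\x)\ge\tfrac P2\|\widehat\x-\x\|^2-12\rho_j
\quad\text{for all }\widehat\x\in\D.
\]
So every possible output $\widehat\x$ for this $\z$ has
$\|\widehat\x-\x\|^2\le26\rho_j/P$, and the ball from which $\x'$ is drawn
contains $\x$. Given $P$, the density of $(\z,\x')$ at $(\x+\p/P,\x)$ is
therefore exactly $1/(|2\Gamma\B|\,|6\B|(\rho_j/P)^{M/2})$. The change of
variables to $(\x',\p')$ divides it by $P^M$. Integrating over
$(\x_k+\U)\times\F_P$ and averaging over $P$ gives (\ref{eq:pi}).

\textit{Variance.} By (\ref{eq:pi}), $Z_j(\y)$ has mean $a_j(\y)-a_{j-1}(\y)$ if
increment $j$ is kept at $\y$, and it vanishes otherwise. For $j=J+1$ this uses
that $a$ is affine, $\W$ is symmetric and $\y+\W\subseteq\x_k+2\U$. For kept
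increments, (\ref{eq:affine}) gives
\[
\E[Z_j(\y)^2]\le\frac{C\rho_j^2}\pi\ \ (j\le J),\qquad
\E[Z_{J+1}(\y)^2]\le\frac1\pi\left((32\rho)^2+
\frac{|2\U|}{b|\W|}(2+32\rho)^2\right)\le\frac{C\rho^2|\U|}{\pi|\W|}.
\]
Both are $\lesssim\rho_j^2Q$. Dividing by the number of draws and summing over
$j$ gives the variance bound.

\textit{Bias.} The mean of $\widehat g(\y)$ is $a_{-1}$ plus the sum of the kept
increments. By (\ref{eq:monotone}), it is at least $g(\y)$, and it is at most
$a_j(\y)$ if increments $0,\dots,j$ are all kept. Put
$\Delta=4\eta(r+\sigma(\y))$. We use the following consequence of John's
theorem, valid for any convex body $\F$:
\begin{equation}
|\F|\cdot|\{\vv:\wid(\F,\vv)\le h\}|\ge ch^M. \label{eq:volume}
\end{equation}

Suppose that $j\le J$ and $\rho_j\ge\Delta$. Let $\x$ be the center of the patch
of $\y$ at level $j$. By Lemma~\ref{lem:geometry}(iii) and (\ref{eq:slopes}),
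\begin{equation}
\partial_{4\rho_j}(\x)\subseteq\partial_{8\rho_j}(\y)\subseteq(9\rho_j/\eta)\B.
\label{eq:cap}
\end{equation}
Choose $P\in\cP$ between $18\rho_j/\eta$ and $36\rho_j/\eta$. Its test succeeds,
and $\U\supseteq\{\vv:\wid(\F_P,\vv)\le7^{-M}c_1\rho_j\}$ by (\ref{eq:U}). So
$|\U||\F_P|\ge c\rho_j^M$ by (\ref{eq:volume}), and
$\pi\gtrsim(\rho_j/P)^{M/2}\ge c\eta^{M/2}\ge c/Q$. Thus increment $j$ is kept.

If $\rho<\Delta$, let $j$ be the first level with $\rho_j<\Delta$. The mean is
then at most $a_{j-1}(\y)\le g(\y)+64\Delta$, as claimed.

Suppose finally that $\rho\ge\Delta$, and let $\x$ be the center of the patch of
$\y$ at level $J$. Since $\p_{\y}\in\partial_{2\rho}(\x)$, every test with
$P\ge2\sigma(\y)$ succeeds, so $P_0\le\Delta/\eta$. Write
$\cC_P=\partial_{4\rho}(\x)\cap P\B$, and take
$\p^\circ\in\partial_{3\rho}(\x)\cap\frac{P_0}2\B$. For any real $P\ge P_0$,
\[
\p^\circ+\frac{P_0}{3P}(\cC_P-\p^\circ)\subseteq\cC_{P_0}.
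\]
So every $\vv$ with $\wid(\F_{P_0},\vv)\le c_2\eta P_0$ satisfies
\begin{equation}
\wid(\cC_P,\vv)\le3\cdot7^Mc_2\eta P=c_1\eta P/9. \label{eq:kernel}
\end{equation}
First take $P=9\rho/\eta$. By (\ref{eq:cap}), $\|\vv\|_{\x,\rho}\le c_1$, so
$\vv\in\U$. Hence the intersection with $\U$ in the definition of $\W$ removes
nothing, and (\ref{eq:volume}) gives
\[
\frac{\pi|\W|}{|\U|}\gtrsim\frac{|\F_{P_0}||\W|}{(P_0\rho)^{M/2}}
\ge c\eta^M(P_0/\rho)^{M/2}\ge\frac cQ.
\]
So increment $J+1$ is also kept, and the mean equals $a_{J+1}(\y)$. Next take
$P=\Delta/\eta$ in (\ref{eq:kernel}). Since
$\partial_\rho(\y)\cap P\B\subseteq\cC_P$, Lemma~\ref{lem:geometry}(iv) applies
to every $\vv\in\W$. Averaging over $\W$ gives $a_{J+1}(\y)\le g(\y)+\Delta$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:phase}}

Let $\y_0=(1-4\eta)\tht^*$, and call $\y$ \textit{good} if
$\|\y-\y_0\|\le\eta$. By convexity, good points lie in $(1-3\eta)\D$ and satisfy
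$f(\y)\le f^*+4\eta r\le f^*+\eps$. We show that, with probability at least
$1-n^{-2}$,
\begin{equation}
\widehat f\ge f-\eps\ \text{ on }\Y,\qquad
\widehat f\le f^*+C_2\eps\ \text{ at the good points of }\Y. \label{eq:two}
\end{equation}
Note that $\eps\ge n^{-1/2}$ by (\ref{eq:budget}), and $|\Y|\lesssim\eta^{-M}$.

\textit{Case $\rho>r$.} Here $r\lesssim m^{-1/2}$, so
$|\Y|\lesssim(\omega_m(r)/\omega_m(\eps))^M$. The estimate $\widehat f(\y)$ has
mean $f(\y)$. It averages $Nm$ independent terms, whose absolute values and
second moments are at most $|\Y|$. Bernstein's inequality, (\ref{eq:budget}) and
a union bound give (\ref{eq:two}).

\textit{Case $\rho\le r$.} We apply Lemma~\ref{lem:estimator} with
$V=1+\sqrt M\Gamma$. For large enough $\Lambda_2$, computing $\widehat\q_i$
takes at most $m/2$ queries and $m'\rho^2\ge\Lambda_1$. Moreover,
$Q\lesssim(\omega_m(r)/\omega_m(\eps))^M$.

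Let $\sigma_i$ be the function $\sigma$ of node $i$. We claim that
$\frac1N\sum_i\sigma_i(\y)\le Cr$ at good points. Take a subgradient $\q_i$ of
$f_i$ at $\mathbf{0}$, and put
\[
\tilde f_i=f_i-f_i(\mathbf{0})-\ip{\q_i}{\cdot}\ge0,\qquad
r_i=\max_{[-1,1]^M}\tilde f_i.
\]
The mean $\bar\q$ of the $\q_i$ is a subgradient of $f$ at $\mathbf{0}$, so
$\|\bar\q\|\le r$. Each $r_i$ is at most the sum of $\tilde f_i$ over the
vertices of the cube, in which the linear terms cancel. So
$\frac1N\sum_ir_i\le2^Mr$. Also $\|\widehat\q_i-\q_i\|\le\sqrt M(r_i+r)$. For a
good point, $\y+\eta\B\subseteq(1-4\eta)\tht^*+4\eta\B$, and convexity gives
\[
\eta\sigma_i(\y)\le\left[(1-4\eta)\tilde f_i(\tht^*)-\tilde f_i(\y)\right]
+4\eta r_i+\eta\sqrt M(r_i+r).
\]
The mean of the bracket over $i$ is
\[
(1-4\eta)f^*+4\eta f(\mathbf{0})-f(\y)+\ip{\bar\q}{\y-\y_0}\le5\eta r.
\]
This proves the claim.

Condition on the $\widehat\q_i$ and on all the records. In each run, the network
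average at $\y$ has mean at least $f(\y)$, and at most $f^*+C\eps$ if $\y$ is
good. Its variance is $\lesssim Q/(Nm)$, hence at most $\eps^2/10$ for large
enough $\Lambda$. By Chebyshev's inequality, it is within $\eps$ of its mean
with probability at least $0.9$. The $K$ runs are independent. Hoeffding's
inequality for the median and a union bound give (\ref{eq:two}) in the ideal
execution, except with probability $n^{-4}$. The real execution adds at most
$n^{-4}$.

\textit{New coordinates.} Assume (\ref{eq:two}). Then
$f^*-\eps\le\min\widehat f\le f^*+C_2\eps$. So $\mathcal{H}$ contains the good
points of $\Y$, and $f\le f^*+C_0\eps$ on $\mathcal{H}$ with $C_0=2C_2+2$. The
grid cells have diameter $\eta/2$, so
$\mathcal{H}\supseteq\y_0+\frac\eta2\B$. Let
$\z+\mathcal{J}\subseteq\mathcal{H}\subseteq\z+M\mathcal{J}$ be as in John's
theorem. Then $\eta\B\subseteq\mathcal{H}-\mathcal{H}\subseteq2M\mathcal{J}$.
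Since $\|\tht^*-\y_0\|\le4\eta\Gamma$, we obtain
$\tht^*\in\z+9M\Gamma\mathcal{J}$. In the new coordinates, $\z+\mathcal{J}$ is
the ball $\sqrt M\B$, which contains the cube. \hfill$\square$

\section{Proof of Lemma~\ref{lem:pointers}}\label{app:pointers}

\textit{Construction.} Let $c\le\min\{10^{-3},\beta/2\}$ be small, depending on
$M$ and $\beta$. Consider radii $1=w_0>w_1>\dots>w_k$ with
$w_\ell\le c^2w_{\ell-1}$. Let $\Z_\ell$ be a maximal $2w_\ell$-separated subset
of $cw_{\ell-1}\B$. Comparing volumes gives
\begin{equation}
|\Z_\ell|\ge\left(\frac{cw_{\ell-1}}{2w_\ell}\right)^M. \label{eq:packing}
\end{equation}
The \textit{cells} of depth $\ell$ are the open balls of radius $w_\ell$ with
centers in $\Z_1+\dots+\Z_\ell$, and the cell of depth $0$ is centered at the
origin. Cells of equal depth are disjoint. Each cell lies in the concentric
half of its parent.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on
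$\frac12\B$ and supported in the interior of $\B$. A \textit{table} assigns a
pointer $\uu(\z)\in\Z_\ell$ to the center $\z$ of each cell of depth $\ell-1$,
for $1\le\ell\le k$. It defines
\begin{equation}
f_i(\x)=\alpha\left(\frac{\|\x\|^2}2-\sum_{\ell:\,i\in\V_\ell}\frac N{|\V_\ell|}\sum_{\z\text{ of depth }\ell-1}\ip{\uu(\z)}{\x-\z}\,
\chi\!\left(\frac{\x-\z}{w_{\ell-1}}\right)\right). \label{eq:hard}
\end{equation}
A term of level $\ell$ is bounded by $\frac12w_{\ell-1}^2$. Its Hessian has norm
at most $Cc/\beta$, and vanishes outside the outer half of its cell. These
annuli are all disjoint. So
$\frac\alpha2\mathbf{I}\preceq\nabla^2f_i\preceq\frac{3\alpha}2\mathbf{I}$ for
small $c$. We take $\alpha\le1/(M^2+6)$, so that $|f_i|\le\frac12$ on $\K$.

Draw a uniform random table and, independently, uniform vectors
$\uu_\ell\in\Z_\ell$. Let $\z_\ell=\uu_1+\dots+\uu_\ell$, and let $\cC_\ell$ be
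the cell of depth $\ell$ with this center. Let $f_i^{[\lambda]}$ be the function
(\ref{eq:hard}) after $\uu(\z_{\ell-1})$ is overwritten by $\uu_\ell$ for all
$\ell\le\min\{\lambda,k\}$. The true instance is $f_i=f_i^{[k]}$. On $\cC_k$ the
average $f$ equals $\frac\alpha2\|\x-\z_k\|^2$ plus a constant, so $\z_k$ is its
minimizer. Since the cells are nested,
\begin{equation}
\left|f_i^{[k]}-f_i^{[\lambda]}\right|\le2w_\lambda^2\,
\mathbf{1}_{\cC_\lambda}\quad\text{for }\lambda<k. \label{eq:censor}
\end{equation}

For the present lemma, take $k=R+1$, $w_\ell=c^{2\ell}\sqrt{\bar\eps_\ell}$ for
$\ell\le R$, and $w_{R+1}=c^2w_R$. By (\ref{eq:packing}),
$|\Z_\ell|\ge(\bar\eps_{\ell-1}/\bar\eps_\ell)^{M/2}=n\bar\eps_\ell^2$ for
$\ell\le R$, and $|\Z_{R+1}|\ge10$.

\textit{A censored execution.} Let $\lambda_i(t)$ be the largest $\lambda$ such
that some journey with $v_t=i$ has visited $\V_1,\dots,\V_\lambda$ in increasing
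slots before $t$. Let $\mathbb{P}$ be the law of the instance and the true
execution. Let $\mathbb{Q}$ be the law obtained when, in slot $t$, node $i$
observes $f_i^{[\lambda_i(t)+1]}$ instead of $f_i$.

We have $f_i^{[\lambda+1]}=f_i^{[\lambda]}$ unless $i\in\V_{\lambda+1}$. By
induction on $t$, all that node $i$ knows before slot $t$ under $\mathbb{Q}$ is
therefore a function of the initial table, of
$\uu_1,\dots,\uu_{\lambda_i(t)}$, of the noise and of the random seeds. Let
$\ell=\lambda_i(t)+1$. If $\ell>R$, the node observes its true function.
Otherwise its query lies in $\cC_\ell$ with probability at most $1/|\Z_\ell|$.
By (\ref{eq:censor}), the expected squared difference between the two functions
at the query is at most $4w_\ell^4/|\Z_\ell|\le4c^8/n$. The chain rule and
(\ref{eq:kl}) give $\mathrm{KL}(\mathbb{Q}\|\mathbb{P})\le6c^8$.

By hypothesis, $\lambda_o(T+1)\le R$. So
$\mathbb{Q}(\widehat{\tht}_o\in\cC_{R+1})\le\frac1{10}$, and Pinsker's
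inequality gives $\mathbb{P}(\widehat{\tht}_o\in\cC_{R+1})\le\frac12$. Outside
$\cC_{R+1}$, the error is at least
$\frac\alpha4w_{R+1}^2=\frac\alpha4c^{4R+4}\bar\eps_R$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cones}}\label{app:cones}

\textit{Construction.} Put $\delta=T^{-1/2}$, and let $k\le R$ be the first index
with $\eps_k<\delta$. Split the nodes into three groups of at least $N/5$ nodes.
Use the construction of Appendix~\ref{app:pointers} with
$\alpha=1/((M^2+6)\sqrt{\log n})$, with $\V_1,\dots,\V_k$ alternating between
the first two groups, and with
\[
w_\ell=c^{2\ell}\sqrt{\eps_\ell}\quad(\ell<k),\qquad w_k=c^{2k}\sqrt\delta.
\]

The third group holds a chain of cones inside $\cC_k$. Let $\zeta=2^{-R}$ and
\[
b_{k-1}=\zeta w_k,\qquad b_s=\zeta c^{2s+2}\eps_s/\sqrt\delta\quad(k\le s\le R),
\qquad b_{R+1}=c^2b_R,
\]
so that $b_s\le c^2b_{s-1}$. For $k\le s\le R+1$, draw $\vv_s$ independently and
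uniformly from a maximal $2b_s$-separated subset $\Z'_s$ of $cb_{s-1}\B$. Let
$\y_s=\z_k+\vv_k+\dots+\vv_s$, and let $\cC'_s$ be the open ball of center
$\y_s$ and radius $b_s$. As in (\ref{eq:packing}), and by (\ref{eq:rate}),
\begin{equation}
|\Z_\ell|\ge n\eps_\ell^2\ \ (\ell<k),\qquad |\Z_k||\Z'_k|\ge n\eps_k^2,\qquad
|\Z'_s|\ge n\eps_s^2\ \ (k<s\le R), \label{eq:counts}
\end{equation}
and $|\Z'_{R+1}|\ge10$. Define $h_s(\x)=\mu_s+\kappa_s\|\x-\y_s\|$, where
\[
\kappa_s=2^{k-s}w_k/16,\qquad \mu_k=w_k^2/16,\qquad
\mu_{s+1}=\mu_s+\kappa_sb_s/4.
\]
With $q(\x)=\frac14\|\x-\z_k\|^2$, put $\psi_s=\max\{q,h_k,\dots,h_s\}-q$ for
$s\ge k$, and $\psi_s=0$ for $s<k$. Each node of the third group adds
$\alpha\psi_{R+1}$ to its function, which remains convex.

We have $h_k\le q$ outside $\cC_k$, and
$h_{s+1}(\x)-h_s(\x)\le\frac{\kappa_s}2(b_s-\|\x-\y_s\|)$. Hence
\begin{equation}
0\le\psi_{R+1}\le w_k^2\mathbf{1}_{\cC_k}\le\delta,\qquad
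0\le\psi_{R+1}-\psi_s\le\kappa_sb_s\mathbf{1}_{\cC'_s}\le
c^4\eps_s\mathbf{1}_{\cC'_s}\quad(k\le s\le R). \label{eq:psi}
\end{equation}
In particular, we still have $|f_i|\le\frac12$.

Since $\|\y_{R+1}-\y_s\|\le2cb_s$, the maximum defining $\psi_{R+1}$ is attained
by $h_{R+1}$ at $\y_{R+1}$. Let $\beta'\ge\frac15$ be the fraction of nodes in
the third group. Then $f$ is the sum of
$\alpha\beta'\max\{q,h_k,\dots,h_{R+1}\}$ and of a smooth convex function, whose
gradient at $\y_{R+1}$ has norm at most $2\alpha c\zeta w_k$. As
$\kappa_{R+1}\ge\zeta w_k/16$, we get
\begin{equation}
f(\x)-f(\y_{R+1})\ge\frac{\alpha\zeta w_k}{100}\|\x-\y_{R+1}\|.
\label{eq:growth}
\end{equation}

\textit{A censored execution.} The slots with links divide time into periods
$1,\dots,R+1$, possibly empty, with communication only at the ends of the first
$R$. Under $\mathbb{Q}$, node $i$ observes $f_i^{[s]}$ in period $s$, plus
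$\alpha\psi_s$ if it is in the third group. We bound the expected squared
difference between the true and the observed function at each query.

Let $s<k$. At the start of period $s$, the network's knowledge is independent of
$\uu_s,\dots,\uu_k$. For a node outside $\V_s$, the query is independent of
$\uu_s$, and the difference is at most $2w_s^2\mathbf{1}_{\cC_s}$ by
(\ref{eq:censor}) and (\ref{eq:psi}). A node of $\V_s$ has
$f_i^{[s]}=f_i^{[s+1]}$. Its difference vanishes if $s+1=k$, and otherwise the
same argument applies with $s+1$. By (\ref{eq:counts}), the expectation is at
most $4c^8/n$.

In periods $s\ge k$, the first two groups observe their true functions. So does
the third group in period $R+1$. It remains to treat a node of the third group
in a period $s$ with $k\le s\le R$. Let $A$ be the event that a given query of
this node lies in $\cC'_s$. Consider the joint law of the instance, the earlier
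periods, the random seeds and this node's observations in period $s$. Let
$\mathbb{Q}'$ be this law when the node is shown $\psi_{s-1}$ in place of
$\psi_s$. Under $\mathbb{Q}'$, the query is independent of $\vv_s$, and for
$s=k$ it is independent of $(\uu_k,\vv_k)$. By (\ref{eq:counts}),
$\mathbb{Q}'(A)\le1/(n\eps_s^2)$.

The likelihood ratio $L=d\mathbb{Q}/d\mathbb{Q}'$ is a product of at most $T$
factors $1+X_t$. Each $X_t$ is conditionally centered, and
$|X_t|\le2\alpha\delta$ by (\ref{eq:psi}). Let $\nu=\log n>1$. Hoeffding's lemma
gives $\E_{\mathbb{Q}'}[L^\nu]\le\exp(2\nu^2\alpha^2\delta^2T)\le e^{2\nu}$. By
H\"older's inequality,
\[
\mathbb{Q}(A)\le e^2(n\eps_s^2)^{-1+1/\nu}\le e^3/(n\eps_s^2).
\]
By (\ref{eq:psi}), the expected squared difference is at most $e^3c^8/n$.

Summing over the $n$ queries gives
$\mathrm{KL}(\mathbb{Q}\|\mathbb{P})\le27c^8$. Under $\mathbb{Q}$, the output of
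a node in the first group is independent of $\vv_{R+1}$. By Pinsker's
inequality, it misses $\cC'_{R+1}$ with probability at least $\frac12$ under
$\mathbb{P}$. By (\ref{eq:growth}), its error is then at least
\[
\frac{\alpha\zeta w_kb_{R+1}}{100}=\frac{\alpha\zeta^2c^{2k+2R+4}}{100}\,\eps_R.
\]
This proves the lemma. \hfill$\square$

\textit{Remark.} Suppose that the queries form $R$ batches, each fixed at its
start. Use the construction above with $\delta=1$, $k=1$, no pointers,
$\z_1=\mathbf{0}$ and $\eps_s=n^{-\frac12(1-(M/(M+2))^s)}$, and give the cones to
all nodes. Then $|\Z'_s|\ge n\eps_s^2$ for all $s\le R$, and under $\mathbb{Q}$
batch $s$ is independent of $\vv_s$. The same computation, without H\"older's
inequality, gives the batched exponent of \cite{DRY}.

\end{document}
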